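# A Sharp Low-Temperature Imbalance Threshold for Neural Collapse in Inverse Optimal Transport Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Nguyen, Ishwar and Aeron introduced two inverse optimal transport contrastive losses with explicit negatives, Neg-MMIOT-CL and Neg-IOT-CL-PushPull. For balanced classes and a linear cost, they proved that Neural Collapse to a simplex Equiangular Tight Frame (ETF) minimizes the first loss. We determine how much imbalance this geometry tolerates as the product of temperature and entropic regularization tends to zero.

We assume a linear cost, unconstrained unit features in dimension $d\ge K-1$, and $K\ge3$ classes of at least three samples each. We treat PushPull, with equal regularization in its two terms, for all such class sizes. We treat Neg-MMIOT-CL under a regularity condition that holds, in particular, whenever the class sizes take at most two values.

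A concave allocation problem decides whether one class is *dominant*. If none is, all global minimizers converge to the ETF. If a class of size $n$ is dominant and $d<n+K-2$, they converge to a vertex of a cube and its neighbors, so all inner products are at least $1-4/(K-1)$. If it is dominant, $d\ge n+K-2$ and $K\ge4$, within-class collapse fails: inner products inside that class converge to $1/(K-2)$. The positive-only loss, in contrast, gives the ETF in all three cases.

Finally, we average either loss with negatives over all mini-batches of a size $B\ge13$. If each class has more than $2(B+d)$ samples, every limit of minimizers sends all but $B+d$ samples per class to one common point, even on balanced data.

## 1 Introduction

Inverse optimal transport contrastive learning (IOT-CL) trains an encoder so that an entropic transport plan between the embeddings matches a target coupling [2]. The original target records only positive pairs. Nguyen et al. [1] added negatives in two ways. Neg-MMIOT-CL couples anchor-positive-negative triplets, and Neg-IOT-CL-PushPull uses one attractive and one repulsive pairwise plan.

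Their Theorem 3.4 shows that, for equal class sizes, a linear cost and $d\ge K-1$, the triplet loss is minimized by Neural Collapse [3]: each class maps to a point, and these points form a simplex ETF. They leave imbalanced data open.

Results for other losses suggest an answer. For a general family of convex contrastive losses, and for all class proportions, the optimal classes still collapse and $K-1$ dimensions still suffice [6]. Imbalance changes only the angles between classes.

*Both conclusions fail for the losses of [1].* Their transport plans have uniform marginals, so every sample must serve as a negative equally often. A large class can then have to supply negatives to its own anchors. At low temperature this imposes exact linear constraints on the Gram matrix. We solve the resulting problem and make the following **main contributions**. All of them concern the linear cost and the low-temperature limit, in the setting of Section 2.

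1. We locate the threshold at which the ETF stops being the limit of minimizers (Proposition 2.1 and Theorem 3.5). With one class of size $n$ and $K-1$ classes of size $b$, the ETF is lost for PushPull exactly when $n>Kb/2$. For Neg-MMIOT-CL we give an exact quadratic condition, whose critical ratio $n/b$ tends to $\frac12\big(K-2+\sqrt{(K-2)^2+4}\big)$ as $b\to\infty$.

2. We find the limit of all global minimizers in every dimension $d\ge K-1$, with matching upper and lower bounds on the exponent of the excess loss (Theorem 3.5). For Neg-MMIOT-CL this requires regular class sizes. Beyond the threshold and for $K\ge4$, the best exponent needs $n+K-2$ dimensions, a number that grows with the sample size. Without negatives there is no threshold (Proposition 3.6).

3. We show that the theorem of [1] does not extend to shuffled mini-batches, even on balanced data. For batches of size at least 13 and sufficiently large classes, limits of minimizers map most of the dataset to a single point (Theorem 3.7).

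**Related work:** Appendix A compares these results with the closest literature and credits the classical tools that we use.

## 2 IOT-CL with negatives on imbalanced data

**Notation:** There are $N$ samples with labels $y_i\in[K]$, and $m:=K-1$. The set $\mathcal A^+$ contains the ordered pairs of distinct samples with equal labels, and $\mathcal A^-$ contains the ordered pairs with different labels. The admissible triplets are $\mathcal A=\{(i,j,k):(i,j)\in\mathcal A^+,\ (i,k)\in\mathcal A^-\}$. Sample $i$ has $r_i$ positives, so its class has size $r_i+1$. A function of triplets is *additive* if it has the form $u_i+v_j+w_k$. Implied constants never depend on the parameter $\lambda$ defined next.

**Problem Setting:** Throughout, $K\ge3$ and every class has at least three samples. The features are $z_1,\dots,z_N\in\mathbb S^{d-1}$, with Gram matrix $G$. We use the cost-shaping function $\psi(t)=-t$, temperature $\tau$, and regularization $\varepsilon=\varepsilon_+=\varepsilon_-$, as in the vision experiments of [1]. The losses then depend on $\tau$ and $\varepsilon$ only through
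$$\lambda:=1/(\tau\varepsilon).$$
We let $\lambda\to\infty$ with the labels and $d$ fixed.

### 2.1 Neg-MMIOT-CL and Neg-IOT-CL-PushPull: review

We multiply all plans by $N$, so that their marginals equal one, and use the standard exponential form of entropic plans [1, Appendix C.1]. Let $U_S$ denote the uniform distribution on a set $S$.

For **Neg-MMIOT-CL (MM)**, let $\mathcal T$ be the set of triplets with distinct entries. The plan is the unique tensor on $\mathcal T$ with unit marginals of the form
$$P_{ijk}=\exp\big(\lambda(G_{ij}-G_{ik})+u_i+v_j+w_k\big). \tag{1}$$
The loss is $\mathrm{KL}(U_{\mathcal A}\,\|\,P/N)$.

For **PushPull (PP)**, let $p$ and $q$ be the doubly stochastic scalings of $(e^{\lambda G_{ij}})_{i\ne j}$ and $(e^{-\lambda G_{ij}})_{i\ne j}$, both with zero diagonal. The loss is $\mathrm{KL}(U_{\mathcal A^+}\|\,p/N)+\mathrm{KL}(U_{\mathcal A^-}\|\,q/N)$. Its first term alone is the positive-only IOT-CL loss.

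### 2.2 A common form for both losses

For PP, put $P_{ijk}=p_{ij}q_{ik}$ on $\mathcal T=\{(i,j,k):j\ne i,\ k\ne i\}$. This tensor has unit marginals and the form (1).

For MM, factor (1) as $P_{ijk}=p_{ij}q_{ik}$, where $p_{ij}\propto e^{\lambda G_{ij}+v_j}$ is normalized so that $\sum_{j\ne i}p_{ij}=1$.

In both cases, each of $\log p-\lambda G$ and $\log q+\lambda G$ is, off the diagonal, a row term plus a column term. The pair marginals $X_{ij}=\sum_kP_{ijk}$ and $Y_{ik}=\sum_jP_{ijk}$ are doubly stochastic, and
$$Y_{ik}=q_{ik}(1-\iota\,p_{ik}),\qquad \iota=1\text{ for MM},\quad \iota=0\text{ for PP}. \tag{2}$$

Up to a positive factor and an additive constant, both depending only on the labels, the loss equals
$$F=-\sum_{(i,j)\in\mathcal A^+}s_i\log p_{ij}-\sum_{(i,k)\in\mathcal A^-}t_i\log q_{ik}.$$
Here $(s_i,t_i)=(N-r_i-1,\ r_i)$ for MM and $(s_i,t_i)=(|\mathcal A^-|/|\mathcal A^+|,\ 1)$ for PP.

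### 2.3 Dominant classes: allocating the negative mass

Consider the following proportionally fair allocation problem [13], which involves no features:
$$\max\ \sum_{(i,k)\in\mathcal A^-}t_i\log Q_{ik}\quad\text{s.t.}\quad Q=Q^\top,\quad Q_{ij}\ge0,\quad Q_{ii}=0,\quad Q\mathbf 1=\mathbf 1. \tag{3}$$

By strict concavity, the optimal entries on $\mathcal A^-$ are unique, so they depend only on the two labels. We fix $Q$ by spreading the remaining mass of each row evenly over its positives.

The Karush–Kuhn–Tucker conditions give multipliers $\sigma_i$, which can be averaged to be constant on classes, such that
$$\sigma_i\ge0,\qquad Q_{ik}(\sigma_i+\sigma_k)=t_i+t_k\ \text{ on }\mathcal A^-,\qquad \sigma_iQ_{ij}=0\ \text{ on }\mathcal A^+. \tag{4}$$

A class is **dominant** if $Q$ is positive on its positive pairs. By (4), $\sigma$ vanishes on a dominant class and is positive elsewhere. Hence at most one class is dominant.

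Next, set $W_{ik}=Q_{ik}(f_i-f_k+\sigma_k)$ on $\mathcal A^-$, with $f$ chosen so that
$$\sum_{k:\,y_k\ne y_i}(W_{ik}-t_i)=0\qquad\text{for all }i. \tag{5}$$
This is a Laplace equation on a connected graph, and (4) shows that its right-hand side sums to zero. Thus $f$ exists, is unique up to a constant, and is constant on classes by symmetry. Note that $W_{ik}+W_{ki}=t_i+t_k$.

The class sizes are **regular** for the given loss if $W>0$ on $\mathcal A^-$.

**Proposition 2.1.**

1. *A class with at least $N/2$ samples is dominant. For PP, a dominant class has more than $N/3$ samples.*
2. *Suppose one class has size $n$ and all others have size $b$. No class other than the first is dominant. The first is dominant if and only if*
$$2n>Kb\quad\text{(PP)},\qquad \big((K-1)b-n\big)(n+b-2)<(K-2)\,b(b-1)\quad\text{(MM)}.$$
3. *For PP, all class sizes are regular. For MM, they are regular if they take at most two values. They are also regular if some class $H$ satisfies $|H|\,r_i\ge\sum_{k\notin H}r_k$ for all $i\notin H$.*

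**Remarks.** For $n=Rb$ and $b\to\infty$, the MM threshold tends to the positive root of $R^2-(K-2)R-1$. For three classes this is the golden ratio. For PP, the critical fraction of the data is $K/(3K-2)$, so the constant $1/3$ is sharp. Part 3 allows arbitrary sizes for $K-1$ classes once the remaining class is large enough.

## 3 Low-Temperature Geometry of Optimal Representations

The argument of [1] combines convexity with symmetrization. Its convexity step uses the uniform marginals of the target, which imbalance generally destroys. We use a dual certificate instead. All proofs are in Appendix B.

**A1: Unconstrained features.** The loss is minimized over all $z_1,\dots,z_N\in\mathbb S^{d-1}$. Minimizers exist by continuity and compactness.

**A2: Regular class sizes.** This is automatic for PP. It enters the proofs only through Lemma 3.1.

**A3: Dimension.** We have $d\ge K-1$.

Put $\varphi(x)=x-1-\log x\ge0$ and
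$$F^*=\sum_{\mathcal A^+}s_i\log r_i-\sum_{\mathcal A^-}t_i\log Q_{ik}.$$
The first lemma is a lower bound that holds at every temperature and in every dimension.

**Lemma 3.1.** *Under A2 there is $\gamma>0$, depending only on the class sizes, such that for all features and all $\lambda>0$,*
$$F-F^*\ \ge\ \gamma\sum_{(i,k)\in\mathcal A^-}\Big[p_{ik}+\varphi\big(Y_{ik}/Q_{ik}\big)\Big].$$

Next, we show that a bounded loss already restricts the limiting geometry.

**Lemma 3.2.** *Let $\lambda\to\infty$ along a sequence on which $F$ is bounded above and the Gram matrices converge to $G$. Then there are unique $a,g\in\mathbb R^N$ with*
$$G_{ij}=a_i+a_j+(g_i+g_j)\,\mathbf 1(y_i=y_j)\qquad(i\ne j). \tag{6}$$
*They satisfy $g_i+g_j\ge0$ for all $i\ne j$, and*
$$\tfrac1\lambda\log p_{ik}\to-(g_i+g_k)\ \text{ on }\mathcal A^-,\qquad \tfrac1\lambda\log Y_{ij}\to-(g_i+g_j)\ \text{ on }\mathcal A^+. \tag{7}$$
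*If a class has more than $N/2$ samples, then $g_i+g_j=0$ for some distinct $i,j$ in that class.*

**Remarks.** The sums $g_i+g_k$ act as margins, which Lemma 3.1 requires to be large across classes. In a dominant class, however, $Y$ must keep positive mass, so the margins inside that class must vanish.

Write $H$ for the dominant class, if there is one, and $n$ for its size. There are three cases.

- **(a)** No class is dominant.
- **(b)** $H$ is dominant and $d<n+K-2$.
- **(c)** $H$ is dominant and $d\ge n+K-2$.

The table assigns a Gram matrix $G^\star$ and an exponent $\kappa$ to each case. It lists inner products between distinct samples. Every class other than $H$ is collapsed to a point.

| Case | Configuration | Inside $H$ | $H$ to another class | Between other classes | $\kappa$ |
|---|---|---|---|---|---|
| (a) | Simplex ETF | n/a | n/a | $-\frac1{K-1}$ | $\frac K{K-1}$ |
| (b) | Cube corner | $1$ | $1-\frac2{K-1}$ | $1-\frac4{K-1}$ | $\frac2{K-1}$ |
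| (c) | Dispersed | $\frac1{K-2}$ | $0$ | $-\frac1{K-2}$ | $\frac{K-1}{2(K-2)}$ |

In (b), $H$ sits at $(1,\dots,1)/\sqrt m\in\mathbb R^m$, and each other class is obtained by flipping one sign. In (c), the other classes form an ETF with $K-1$ vertices, and $H$ lies in its orthogonal complement. For $K\ge4$, configuration (c) has rank $n+K-2$. For $K=3$, configurations (b) and (c) coincide.

**Lemma 3.3.** *Under A3, in each case there are features in $\mathbb S^{d-1}$ with $F-F^*\le e^{-(\kappa-o(1))\lambda}$.*

The next lemma shows that only $G^\star$ achieves these margins.

**Lemma 3.4.** *Let $G$ be a Gram matrix of vectors in $\mathbb S^{d-1}$ of the form (6), with $g_i+g_k\ge\kappa$ on $\mathcal A^-$. In cases (b) and (c), suppose also that $g=0$ on $H$. Then $G=G^\star$.*

**Theorem 3.5.** *Assume A1–A3 for MM or PP, and let $G^\lambda$ be the Gram matrix of any global minimizer. In each of the cases (a), (b) and (c), as $\lambda\to\infty$,*
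$$G^\lambda\to G^\star\qquad\text{and}\qquad \min F-F^*=e^{-(\kappa+o(1))\lambda}.$$

**Remarks.** Suppose a class is dominant and $K\ge4$. Raising $d$ from $K-1$ to $n+K-3$ changes neither the limit nor the exponent. One more dimension multiplies the exponent by $(K-1)^2/(4(K-2))$. From then on, for large $\lambda$, every minimizer has rank at least $n+K-2$ and maps the samples of $H$ to distinct points.

For example, take $d=128$, nine classes of size $500$, and one class of size $n$. The limit is the ETF, with inner products $-1/9$, for $n\le2500$ under PP and for $n\le4062$ under MM. With one more sample, the limiting inner products jump to $7/9$ and $5/9$.

The negatives are responsible for this transition.

**Proposition 3.6.** *Assume A1 and A3. For all class sizes, the Gram matrices of global minimizers of positive-only IOT-CL converge to that of the collapsed simplex ETF as $\lambda\to\infty$.*

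Finally, a balanced dataset has imbalanced mini-batches. The *mini-batch loss* is the average of the MM or PP loss over all $B$-element subsets that contain an admissible triplet. The plan and target are computed within each subset, as in Algorithm 1 of [1]. Up to a constant factor, this is the expected loss under uniform shuffling when batches without an admissible triplet are skipped.

**Theorem 3.7.** *Assume A1. Let $B\ge13$, and let every class have more than $2(B+d)$ samples. Let $(z_i)$ be a limit of global minimizers of the MM or PP mini-batch loss along a sequence $\lambda\to\infty$. Then there is one unit vector $z_\star$ such that, in every class, $z_i=z_\star$ for all but at most $B+d$ samples.*

**Remarks.** Regularity is not needed here, and the classes may have equal sizes. The proof uses batches in which one class has a majority. Such batches are rare for large $B$ on balanced data, so the effect may require very large $\lambda$. The theorem does not exclude separability of the classes at finite $\lambda$.

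## 4 Conclusion

For the linear cost and regular class sizes, the ETF geometry of [1] survives in the low-temperature limit exactly when no class is dominant. Beyond that threshold, the dimension decides between the cube corner and the dispersed configuration. The guarantee also fails for the shuffled mini-batch objective, under the conditions of Theorem 3.7.

These results concern global minimizers as $\lambda\to\infty$. We give no explicit temperature at which the limits become accurate, and we do not analyze training dynamics. The full classification for Neg-MMIOT-CL without regularity remains open.

## Appendix A: Related work and further discussion

1. **Balanced classes:** ETF optimality is known for supervised contrastive losses [4, 5] and for Neg-MMIOT-CL [1]. For PushPull, [1] proves that the ETF is stationary. Case (a) of Theorem 3.5 identifies it as the limit of all global minimizers.

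2. **Imbalanced classes:** Minority classes can merge under cross-entropy [9, 10] and under contrastive losses [6]. The closest general result is [6], which proves within-class collapse and rank at most $K-1$ for strictly convex monotone losses. Vock et al. [7] prove within-class collapse for SupCon with arbitrary class sizes. Jeong et al. [8] show that the ETF is not optimal for two standard losses on long-tailed data. These works have no marginal constraints. In our full-batch limits the small classes stay distinct, while the large class can spread out.

3. **Other obstacles to collapse:** Collapse can be prevented deliberately by adding a within-class repulsion term [11]. The targets studied here never label a same-class pair as negative. Assran et al. [12] observe that uniform priors over clusters can harm learning on imbalanced data. The constraints studied here are uniform over samples.

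4. **Tools:** Lemmas 3.1 and 3.2 use the idea behind Caussinus's theorem that a quasi-symmetric table with equal marginals is symmetric [14]. Lemma 3.3 uses a standard information-projection identity [15]. Lemma 3.4 uses the simplex bound [16] and the description of orthocentric point sets by additive squared distances [17]. We prove each of these facts in the form needed.

## Appendix B: Proofs of theoretical results

### B.1 Proof of Proposition 2.1

*Part 1.* Suppose a class of size $n\ge N/2$ is not dominant. It then sends mass $n\ge N-n$ to the other samples. This leaves no mass for negative pairs among them. Such pairs exist because $K\ge3$, and $Q$ is positive on them, a contradiction.

For PP, let $H$ be dominant, with size $n$, and put $M=N-n$. By (4), $Q_{ik}=2/\sigma_k$ for $i\in H$ and $k\notin H$. Hence $\sum_{k\notin H}1/\sigma_k<1/2$. Also by (4),
$$\sum_{k\notin H}\sigma_k=\sum_{\mathcal A^-}Q_{ik}\sigma_k=|\mathcal A^-|<2nM+M^2.$$
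Cauchy–Schwarz gives $M^2<(2nM+M^2)/2$, so $M<2n$.

*Part 2.* The $m\ge2$ classes of size $b$ are interchangeable, so none is dominant. By symmetry, $Q$ has a value $\alpha$ on negative pairs that meet the first class, and a value $\beta$ on the other negative pairs. These satisfy $n\alpha+(m-1)b\beta=1$.

Let $t$ and $t'$ be the weights $t_i$ of the first class and of the others. The objective is proportional to
$$n(t+t')\log\alpha+(m-1)b\,t'\log\beta.$$
Without the remaining constraint $mb\alpha\le1$, its maximizer is
$$\alpha=\frac{t+t'}{n(t+t')+(m-1)b\,t'}.$$
The first class is dominant exactly when this value satisfies $mb\alpha<1$, that is, when $(mb-n)(t+t')<(m-1)b\,t'$. Substituting the weights gives both conditions.

*Part 3.* For PP, $f=\sigma/2$ gives $W=1$, which satisfies (5).

For MM with at most two sizes, we may take $Q$ and $\sigma$ to depend only on class sizes. Let $f$ also depend only on class size. Then $W_{ik}=t_i$ between classes of equal size. Choose the difference between the two values of $f$ so that $W_{ik}=t_i$ from large to small classes. The reverse direction follows from $W_{ik}+W_{ki}=t_i+t_k$. So (5) holds and $W>0$.

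Under the last condition, taking $i\notin H$ with the smallest $r_i$ shows that $n:=|H|\ge N-n$. Thus $H$ is dominant. Normalize $f=0$ on $H$, and put $h=\sigma-f$, which also vanishes on $H$. For $i\notin H$, with sums over the negatives $k$ of $i$, equations (4) and (5) give
$$\sum_kQ_{ik}(f_i-f_k)=\sum_k(t_i-Q_{ik}\sigma_k)>n\,r_i-\sum_{k\notin H}r_k\ge0,$$
$$\sum_kQ_{ik}(h_i-h_k)=\sum_k(t_k-Q_{ik}\sigma_k)>n(n-1)-(N-n)r_i\ge0.$$
We used $\sigma_k=0$ on $H$ and $Q_{ik}\sigma_k<t_i+t_k$ elsewhere. Hence neither $f$ nor $h$ attains its minimum outside $H$, so both are positive there. Therefore $W_{ik}=Q_{ik}(f_i+h_k)>0$. ∎

### B.2 Proof of Lemma 3.1

The matrix $t_i-W_{ik}$ on $\mathcal A^-$ is antisymmetric. By (5), its row sums vanish, and hence so do its column sums. The matrix $\log(q_{ik}/Q_{ik})$ is a symmetric matrix plus a row term and a column term. The two matrices are therefore orthogonal. With (2), this gives
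$$-\sum_{\mathcal A^-}t_i\log\frac{q_{ik}}{Q_{ik}}=-\sum_{\mathcal A^-}W_{ik}\log\frac{Y_{ik}}{Q_{ik}}+\iota\sum_{\mathcal A^-}W_{ik}\log(1-p_{ik}). \tag{8}$$

Since $Y$ and $Q$ are doubly stochastic,
$$\sum_{i\ne k}(f_i-f_k+\sigma_k)(Y_{ik}-Q_{ik})=0.$$
By (4), a positive pair contributes $\sigma_kY_{ik}\ge0$ to this sum. Hence $\sum_{\mathcal A^-}W_{ik}(Y_{ik}/Q_{ik}-1)\le0$. The first term on the right of (8) is therefore at least $\sum_{\mathcal A^-}W_{ik}\,\varphi(Y_{ik}/Q_{ik})$.

Let $\ell_i=\sum_{k:y_k\ne y_i}p_{ik}$ and $\overline W_i=\max_kW_{ik}$. The AM–GM inequality gives
$$-\sum_{j:(i,j)\in\mathcal A^+}\log(r_ip_{ij})\ge-r_i\log(1-\ell_i).$$
Since $\prod_{k:y_k\ne y_i}(1-p_{ik})\ge1-\ell_i$, we also have $\sum_kW_{ik}\log(1-p_{ik})\ge\overline W_i\log(1-\ell_i)$. Together,
$$F-F^*\ge\sum_i(s_ir_i-\iota\overline W_i)\log\frac1{1-\ell_i}+\sum_{\mathcal A^-}W_{ik}\,\varphi(Y_{ik}/Q_{ik}).$$

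As $\log\frac1{1-\ell}\ge\ell$ and $W>0$, it remains to check that $s_ir_i>\overline W_i$ for MM. Regularity gives $W_{ik}<r_i+r_k$. Since $s_i>r_k$ and $s_i,r_i\ge2$, we get $s_ir_i\ge s_i+r_i>W_{ik}$. ∎

### B.3 Proof of Lemma 3.2

*Step 1: comparing the factors with the marginals.* For MM, $F=-\sum_{\mathcal A}\log P_{ijk}$ and $P\le1$. For PP, $p,q\le1$. In both cases, bounded $F$ gives a constant $c_0>0$ with $P\ge c_0$ on $\mathcal A$.

Fix $(i,j)\in\mathcal A^+$ and $l\ne i$, and choose a negative $k\ne l$ of $i$. Then $p_{il}/p_{ij}=P_{ilk}/P_{ijk}\le1/c_0$. Summing over $l$ gives $p\ge c_0/N$ on $\mathcal A^+$.

For any $l\ne i$, choose a positive $j\ne l$ of $i$, which is possible because $r_i\ge2$. Then $q_{il}=P_{ijl}/p_{ij}\le N/c_0$. Also $q\ge c_0$ on $\mathcal A^-$, because $p\le1$.

It follows that all ratios $X_{il}/p_{il}$ and $Y_{il}/q_{il}$ lie between two positive constants.

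*Step 2: approximate symmetry.* Since the Gram matrix is symmetric, $\log(p_{ij}/p_{ji})=\omega_i-\omega_j$ for some vector $\omega$. Suppose two consecutive sorted values of $\omega$ differ by $\Delta>0$, and let $S$ be the set of indices above this gap. By Step 1, $X_{ij}\ge c_1e^\Delta X_{ji}$ for all $i\in S$ and $j\notin S$, with a constant $c_1>0$.

A doubly stochastic matrix sends equal mass in both directions across a cut, so $c_1e^\Delta\le1$. Thus $\log(p_{ij}/p_{ji})=O(1)$ for all pairs. The same argument with $Y$ applies to $q$.

*Step 3: the limit.* Let $G^\lambda$ denote the Gram matrices along the sequence. Averaging each logarithm with its transpose gives vectors $x^\lambda,a^\lambda$ with
$$\log p_{ij}=\lambda(G^\lambda_{ij}-x^\lambda_i-x^\lambda_j)+O(1),\qquad \log q_{ij}=\lambda(a^\lambda_i+a^\lambda_j-G^\lambda_{ij})+O(1).$$
By Step 1, $x^\lambda_i+x^\lambda_j\to G_{ij}$ on $\mathcal A^+$ and $a^\lambda_i+a^\lambda_k\to G_{ik}$ on $\mathcal A^-$.

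Every sample $i$ lies in a triangle $i,j,j'$ of positive pairs and a triangle $i,k,k'$ of negative pairs. Hence both vectors converge, with limits
$$x_i=\tfrac12(G_{ij}+G_{ij'}-G_{jj'}),\qquad a_i=\tfrac12(G_{ik}+G_{ik'}-G_{kk'}). \tag{9}$$
Setting $g=x-a$ proves (6) and (7). Since (6) implies (9) with $x=a+g$, the vectors are unique. Since $p,Y\le1$, (7) gives $g_i+g_j\ge0$.

Finally, $Y$ puts mass at least $2n-N\ge1$ inside a class of size $n>N/2$. By (7), the sums $g_i+g_j$ cannot all be positive in that class. ∎

### B.4 Proof of Lemma 3.3

*Step 1: an ideal plan.* Put $p^*_{ij}=1/r_i$ on $\mathcal A^+$, and zero elsewhere. Put $q^*_{ij}=Q_{ij}/(1-\iota p^*_{ij})$, and $P^*_{ijk}=p^*_{ij}q^*_{ik}$ on $\mathcal T$.

The $(i,k)$ marginal of $P^*$ is $Q$. By within-class symmetry, its $(i,j)$ marginal is $p^*$. So $P^*$ has unit marginals. The formula for $F$, evaluated at $(p^*,q^*)$, gives $F^*$. Let $\Omega\supseteq\mathcal A$ be the support of $P^*$.

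*Step 2: the features.* The matrix $G^\star$ has the form (6), with the following values.

| Case | $(a_i,g_i)$ on $H$ | $(a_i,g_i)$ elsewhere |
|---|---|---|
| (a) | n/a | $\big(-\frac1{2m},\ \frac\kappa2\big)$ |
| (b) | $\big(\frac12,\ 0\big)$ | $\big(\frac12-\frac2m,\ \kappa\big)$ |
| (c) | $\big(\frac1{2(m-1)},\ 0\big)$ | $\big(-\frac1{2(m-1)},\ \kappa\big)$ |

In each case, $g_i+g_j\ge\kappa$ unless both indices lie in $H$, and $\min_{\mathcal A^-}(g_i+g_k)=\kappa$.

For $i\in H$, let $\eta_i=\frac12\log q^*_{ij}$, where $j$ is any positive of $i$. Let $\eta_i=0$ otherwise. Define $E_{ik}=\eta_i+\eta_k-\log Q_{ik}$ on $\mathcal A^-$, and $E=0$ elsewhere. Consider the symmetric matrix with unit diagonal
$$G=\theta G^\star+(1-\theta)\mathbf 1\mathbf 1^\top+E/\lambda.$$

Let $\rho\le d$ be the rank of $G^\star$. Its configuration consists of $\rho+1$ distinct, affinely independent points. This is clear for the ETF and the cube corner. In case (c) with $K\ge4$, the vectors of $H$ are linearly independent and orthogonal to the rest. The only linear relation is then that the other $m$ points sum to zero, and this is not an affine relation.

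Delete repeated samples, keeping one for each of these points. This only removes repeated rows and columns of $G$. The reduced $G^\star$ has a one-dimensional kernel that is not orthogonal to $\mathbf 1$. Hence the reduced matrix $\theta G^\star+(1-\theta)\mathbf 1\mathbf 1^\top$ is positive definite for $0<\theta<1$, and has a negative eigenvalue for $\theta>1$.

By continuity, for large $\lambda$ we can choose $\theta=\theta_\lambda\to1$ so that the reduced $G$ has smallest eigenvalue zero. Then $G$ is a Gram matrix of unit vectors in $\mathbb R^\rho\subseteq\mathbb R^d$. Let $P$ be its plan.

*Step 3: little mass leaves $\Omega$.* Put $a'=\theta a+\frac{1-\theta}2\mathbf 1$ and $x'=a'+\theta g$. For $i\ne j$, define
$$\hat p_{ij}=r_i^{-1}e^{\lambda(G_{ij}-x'_i-x'_j)},\qquad \hat q_{ij}=e^{\lambda(a'_i+a'_j-G_{ij})+\eta_i+\eta_j}.$$
Substitution shows that $\hat p$ and $\hat q$ agree with $p^*$ and $q^*$ on the respective supports of $p^*$ and $q^*$. Elsewhere they are $O(e^{-\theta\kappa\lambda})$. So $\hat P_{ijk}=\hat p_{ij}\hat q_{ik}$ equals $P^*$ on $\Omega$, and has total mass $\delta=O(e^{-\theta\kappa\lambda})$ on $\mathcal T\setminus\Omega$.

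The function $\log(\hat P/P)$ is additive, and $P$ and $P^*$ have the same marginals. Applying $\log x\le x-1$ twice gives
$$P(\mathcal T\setminus\Omega)=\sum_\Omega(P^*-P)\le\sum_\Omega P^*\log\frac{\hat P}{P}=\sum_{\mathcal T}P\log\frac{\hat P}P\le\sum_{\mathcal T}(\hat P-P)=\delta.$$

*Step 4: the plan on $\Omega$.* Let $\xi=\log(P/P^*)$ on $\Omega$, and let $L=\max|\xi|$. The function $\xi$ is the restriction of an additive function. Restriction to $\Omega$ is a fixed linear map between finite-dimensional spaces. So $\xi$ has an additive extension $\tilde\xi$ to $\mathcal T$ with $\max|\tilde\xi|=O(L)$.

Equality of marginals gives $\sum_{\mathcal T}(P-P^*)\tilde\xi=0$. Therefore
$$\Big(\min_\Omega P^*\Big)L(1-e^{-L})\le\sum_\Omega P^*(e^\xi-1)\xi=-\sum_{\mathcal T\setminus\Omega}P\tilde\xi=O(L\delta).$$
Thus $L=O(\delta)$, and $P-P^*=O(\delta)$ entrywise. Each loss is a smooth function of $P$ near $P^*$; for PP this uses $p=X$ and $q=Y$. Hence $F-F^*=O(e^{-\theta\kappa\lambda})$, where $\theta\to1$. ∎

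### B.5 Proof of Lemma 3.4

Choose any two distinct samples $i,j$ in each class $c$. Let $\mu_c$, $\bar a_c$ and $\bar g_c$ be the averages of $z$, $a$ and $g$ over this pair. Then
$$1\ge\|\mu_c\|^2=\tfrac12(1+G_{ij})\ge G_{ij}=2\bar a_c+2\bar g_c.$$
If $\|\mu_c\|=1$ for every choice of pair, class $c$ is collapsed. Put $D_c=\|\mu_c\|^2-2\bar a_c\ge2\bar g_c$. By (6), $\|\mu_c-\mu_{c'}\|^2=D_c+D_{c'}$ for $c\ne c'$.

We use the simplex bound in the following form. Any $J\ge2$ points of the unit ball satisfy
$$\sum_{c<c'}\|\mu_c-\mu_{c'}\|^2=J\sum_c\|\mu_c\|^2-\Big\|\sum_c\mu_c\Big\|^2\le J^2. \tag{10}$$
If all their squared distances are at least $2J/(J-1)$, equality holds throughout. They are then unit vectors forming a simplex ETF.

*Case (a).* All squared distances are at least $2\kappa=2K/(K-1)$. Apply (10) with $J=K$.

*Case (c).* Since $g=0$ on $H$, we have $g\ge\kappa$ elsewhere. So $D_c\ge2\kappa=m/(m-1)$ for the other $m$ classes. By (10), these classes collapse to an ETF with $m$ vertices, and $D_c=2\kappa$. Thus $\bar a_c=-\frac1{2(m-1)}$.

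For $i\in H$, summing over these classes gives
$$0=\Big\langle z_i,\sum_c\mu_c\Big\rangle=m\Big(a_i-\frac1{2(m-1)}\Big).$$
Equation (6) now gives $G=G^\star$.

*Case (b).* Here $D_c\ge2\kappa=4/m$ for the classes other than $H$. Consider the $n+m$ points $\zeta_\alpha$ consisting of their midpoints and all $z_i$ with $i\in H$. Put $D_i=1-2a_i$ on $H$, and write $a_\alpha$ for $\bar a_c$ or $a_i$. Since $g=0$ on $H$,
$$\langle\zeta_\alpha,\zeta_\beta\rangle=a_\alpha+a_\beta+D_\alpha\mathbf 1(\alpha=\beta). \tag{11}$$

We claim that $D_i=0$ for some $i\in H$. Suppose instead that all $D_\alpha$ are nonzero. Since $n+m\ge d+2$, there is $\nu\ne0$ with $\sum\nu_\alpha=0$ and $\sum\nu_\alpha\zeta_\alpha=0$. By (11), $D_\alpha\nu_\alpha=-\sum_\beta a_\beta\nu_\beta$ for every $\alpha$. After rescaling, $\nu_\alpha=1/D_\alpha$.

Each sum $D_\alpha+D_\beta$ with $\alpha\neq\beta$ is a squared distance, so at most one $D_\alpha$ is negative. As $\sum\nu_\alpha=0$, exactly one is negative, and its index $i$ lies in $H$. The unit vector $z_i$ is then a convex combination of all the other points, with positive weights. These points lie in the unit ball and include two distinct midpoints. This contradicts strict convexity of the ball, and proves the claim.

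Fix $i\in H$ with $D_i=0$. By (11), the vectors $e_\alpha=\zeta_\alpha-z_i$ are pairwise orthogonal, with $\|e_\alpha\|^2=D_\alpha$. From $\|z_i+e_\alpha\|\le1$ we get $\langle z_i,e_\alpha\rangle\le-D_\alpha/2$. Bessel's inequality yields
$$1\ge\sum_{\alpha:D_\alpha>0}\frac{\langle z_i,e_\alpha\rangle^2}{D_\alpha}\ge\frac14\sum_\alpha D_\alpha\ge\frac14\cdot m\cdot\frac4m=1.$$

Equality forces $D_j=0$ on $H$, so $H$ is collapsed. It also forces $D_c=4/m$ and $\|\mu_c\|=1$, so the other classes are collapsed. The squared distances are $4/m$ from $H$ to another class, and $8/m$ between other classes. Hence $G=G^\star$. ∎

### B.6 Proof of Theorem 3.5

Take any sequence $\lambda\to\infty$ along which $G^\lambda$ converges to some $G$. By Lemmas 3.1 and 3.3, on $\mathcal A^-$ we have
$$p_{ik}\le e^{-(\kappa-o(1))\lambda}\qquad\text{and}\qquad Y_{ik}\to Q_{ik}.$$
Lemma 3.2 then gives (6), with $g_i+g_k\ge\kappa$ on $\mathcal A^-$.

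Suppose $H$ is dominant. All row and column sums of the $H\times H$ block of $Y$ converge to the common row sum $\pi>0$ of the corresponding block of $Q$. By (7), $Y_{ij}(g_i+g_j)\to0$ for every positive pair. Summing over pairs in $H$ gives $2\pi\sum_{i\in H}g_i=0$.

The nonnegative numbers $g_i+g_j$, for distinct $i,j\in H$, therefore sum to zero, so they all vanish. Since $n\ge3$, this gives $g=0$ on $H$.

In all cases, Lemma 3.4 now gives $G=G^\star$. By compactness, $G^\lambda\to G^\star$.

By uniqueness in Lemma 3.2, $g$ is the vector tabulated in B.4. Some negative pair thus has $g_i+g_k=\kappa$. Equation (7) and Lemma 3.1 give $\min F-F^*\ge e^{-(\kappa+o(1))\lambda}$, which matches Lemma 3.3. ∎

### B.7 Proof of Proposition 3.6

Let $\kappa=K/(K-1)$. Up to a positive factor, the loss is $F_+=-\sum_{\mathcal A^+}\log(r_ip_{ij})$. The plan is symmetric by uniqueness, so $p_{ij}=e^{\lambda(G_{ij}-x_i-x_j)}$ for some $x$. As in B.2,
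$$F_+\ge-\sum_ir_i\log(1-\ell_i)\ge\sum_{\mathcal A^-}p_{ik}.$$

At the ETF, $x$ is constant on classes, and the first inequality is an equality. For a negative pair $(i,k)$, with positives $i'$ of $i$ and $k'$ of $k$, we then have $p_{ik}^2=p_{ii'}p_{kk'}e^{-2\kappa\lambda}\le e^{-2\kappa\lambda}$. Hence $\min F_+=O(e^{-\kappa\lambda})$.

At minimizers, therefore, $p=O(e^{-\kappa\lambda})$ on $\mathcal A^-$ and $\log p=O(1)$ on $\mathcal A^+$. Along a sequence with convergent Gram matrices, $x$ converges as in (9). The limits satisfy $G_{ij}=x_i+x_j$ on $\mathcal A^+$ and $G_{ik}\le x_i+x_k-\kappa$ on $\mathcal A^-$.

Take midpoints and averages as in B.5. Then $\|\mu_c\|^2\ge2\bar x_c$ and $\langle\mu_c,\mu_{c'}\rangle\le\bar x_c+\bar x_{c'}-\kappa$. So all squared distances between midpoints are at least $2\kappa$, and (10) identifies the limit as the collapsed ETF. ∎

### B.8 Proof of Theorem 3.7

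The constant embedding has a finite loss that does not depend on $\lambda$. Every batch loss is nonnegative. Hence every batch loss is bounded along minimizers.

Fix three classes, with union $V$. Call a batch *special* if it has $B-6$ samples from any one of them and three from each of the other two. Lemma 3.2 applies to every special batch, and its last assertion applies because $B-6>B/2$.

The resulting values $a_i$ and $g_i$ do not depend on the batch. Indeed, (9) computes $a_i$ from a triangle of negative pairs at $i$, and any two such triangles in $V$ fit in one special batch. It computes $a_i+g_i$ from a triangle of positive pairs, and any two of these fit in one special batch because $B-6\ge5$.

Every pair in $V$ lies in a special batch. So (6) and the inequalities $g_i+g_j\ge0$ hold throughout $V$. In particular, at most one $g_i$ is negative.

No class has $B-6$ samples with $g_i>0$. Otherwise they would form the majority class of a special batch, contradicting Lemma 3.2. Thus each of the three classes has at most $B-6$ samples with $g_i\ne0$.

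Restrict $G$ and $a$ to the samples of $V$ with $g_i=0$. By (6),
$$G-a\mathbf 1^\top-\mathbf 1a^\top=\operatorname{diag}(1-2a_i).$$
The left side has rank at most $d+2$. So all but $d+2$ of these samples have $a_i=1/2$. Any two samples with $g_i=0$ and $a_i=1/2$ have inner product one, and therefore coincide.

Each of the three classes thus has all but at most $B+d$ samples at one common point. This point holds more than half of each class, so it is determined by any one of the three. Since any two classes lie in a common triple, it is the same point for all classes. ∎
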